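# The On-line Asymmetric Traveling Repairman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line traveling repairman problem, in which one server minimizes the weighted sum of completion times, in spaces where a distance can exceed the reverse distance by a factor of at most $K$. We determine the best competitive ratio over such spaces as $K\to\infty$, including its leading constant. It is $(1+o(1))\,K/(e\ln K)$ for *deterministic* algorithms and $(1+o(1))\,K/(e\ln^2K)$ for *randomized* algorithms against an oblivious adversary. This answers, asymptotically, a question of Ausiello, Bonifaci and Laura. Both upper bounds improve on the known ones by a factor of order $\ln K$, and they can be attained in polynomial time (expected, in the randomized case). Both lower bounds hold on a segment with unit weights.

## 1 Introduction

In the traveling repairman problem, a server visits a set of customers so as to minimize the sum of the times at which they are reached. In the on-line version, requests are released while the server is moving. Travel times often depend on the direction of travel, and this matters especially on-line, where a move that was cheap to make may later prove very expensive to undo.

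Ausiello, Bonifaci and Laura [1] began the competitive analysis of routing in asymmetric spaces. They measured a space by its *maximum asymmetry* $K=\sup d(x,y)/d(y,x)$ and proved that the best ratio for the nomadic traveling salesman, who minimizes the last completion time, is $\Theta(\sqrt K)$. They noted that no constant ratio is possible for the repairman when the asymmetry is unbounded, and asked what happens when it is bounded. We call this problem OL-ATRP.

The symmetric problem was introduced by Feuerstein and Stougie [6]. Its upper bounds have been improved several times [12,11,2], recently to 3.877 for deterministic algorithms [13]. The algorithms for general spaces follow a scheme from machine scheduling [10,5]: they run routes of geometrically increasing length and return to the origin after each. The work closest to ours is that of Bienkowski, Kraska and Liu [2]. For any problem in which $\tau$ units of activity can be undone in time $\gamma\tau$, they obtain the ratios $3+\gamma$ and, with randomization, $1+(1+\gamma)/\ln(2+\gamma)$. Taking $\gamma=K$ gives the best previous bounds for OL-ATRP that we know of.

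Table 1 summarizes our results. The repairman suffers much more from asymmetry than the salesman, but his competitive ratio is still sublinear in $K$. Moreover, randomization improves the ratio by a factor of $(1+o(1))\ln K$, whereas in symmetric spaces it can only save a constant factor.

| **Problem** | **Previous upper bound** [2] | **Lower bound** | **Upper bound** |
|---|---|---|---|
| Deterministic OL-ATRP | $K+3$ | $(1-o(1))\dfrac{K}{e\ln K}$ | $(1+o(1))\dfrac{K}{e\ln K}$ |
| Randomized OL-ATRP | $1+\dfrac{K+1}{\ln(K+2)}$ | $(1-o(1))\dfrac{K}{e\ln^2K}$ | $(1+o(1))\dfrac{K}{e\ln^2K}$ |

**Table 1.** The competitive ratio for one server, in the worst case over spaces of maximum asymmetry $K$. Each $o(1)$ term is $O(1/\sqrt{\ln K})$.

The improvement comes from returning to the origin very rarely. The difficulty is that new requests can change the optimal route completely, and the server may be unable to reach the beginning of the new route. A related difficulty, that of joining paths, arises in the off-line directed latency problem [7,8,3]. Our server stops only at points from which a certain weight of requests is easy to reach, and it postpones the requests that become hard to reach. We show that the postponed weight stays negligible unless the off-line server itself pays nearly the price of a return. What remains is a numerical problem, that of choosing cheap moments to return. The constant $1/e$ in its solution is the classical threshold from the oscillation theory of delay equations [9].

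The paper is organized as follows. Section 2 defines the model, and Section 3 proves the lower bounds. Section 4 presents the algorithm and its deterministic and randomized versions. Section 5 gives a polynomial time implementation, and Section 6 lists some open problems.

## 2 The model

We use the spaces of [1]. A space is a set $M$ with an origin $O$ and a distance $d$ that satisfies the triangle inequality but need not be symmetric. The server starts at $O$ at time 0. It can wait, and it can travel from $x$ to $y$ in time $d(x,y)$ and no faster.

An input is a finite set of requests $r=(t_r,x_r,w_r)$, with release time $t_r\ge0$, location $x_r\in M$ and weight $w_r>0$. The completion time $C_r$ is the first time, not before $t_r$, at which the server is at $x_r$. The cost is $\sum_r w_rC_r$. Equivalently, it is the integral over time of the unserved weight, including the weight not yet released.

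An on-line algorithm knows the space and $K$, and learns of $r$ at time $t_r$. We denote its cost by $Z^{\mathrm{OL}}$ and the optimal off-line cost by $Z^*$. It is *$\lambda$-competitive* if $\mathbb E[Z^{\mathrm{OL}}]\le\lambda Z^*$ for every fixed input. Thus randomized algorithms face an oblivious adversary [4].

Inside distances we write $r$ for $x_r$. The *height* of a point $x$ is $g(x)=d(x,O)$. Our algorithms use the bound on the asymmetry only through the condition
$$g(r)\le K\,d(O,r)\qquad\text{for every request }r. \tag{1}$$
They therefore also apply to networks of one-way streets with requests at nodes satisfying (1), even if U-turns are forbidden.

Throughout, $L=\ln K$, and $K$ exceeds a sufficiently large absolute constant. All constants hidden in $O(\cdot)$ are absolute.

## 3 Lower bounds

We use the asymmetric segment of [1, Theorem 6] and, as in that proof, call the server back with a request at the origin. Here that request has a tiny weight and is accompanied by a long stream of other requests. The off-line server can wait for it before leaving. The on-line server has to come back for it, and the stream makes every moment a bad one for doing so.

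**Theorem 1.** *There is a segment of maximum asymmetry $K$ on which every deterministic algorithm for* OL-ATRP *has competitive ratio at least $(1-O(1/L))\,K/(eL)$, and every randomized algorithm has competitive ratio at least $(1-O(1/\sqrt L))\,K/(eL^2)$. This holds even with unit weights.*

*Proof.* Set
$$\epsilon=1/L,\quad t_0=KL,\quad T_1=(4t_0)^L,\quad T_2=K^5T_1,\quad T_3=e^{L^{3/2}}T_2,\quad \delta=\frac1{(K+1)T_1}.$$
Then $K^\epsilon=e$, $\ln T_3=L^2+O(L^{3/2})$ and $T_3^\epsilon\le K^2$. The space is $[0,T_3]$ with origin 0, where $d(x,y)=y-x$ if $x\le y$ and $d(x,y)=K(x-y)$ otherwise.

For $T\in[t_0,T_3]$, the input $I_T$ consists of the *recall* $(t_0,0,\delta)$ and the requests $(j,j,j^{\epsilon-2})$ for all integers $1\le j\le T$.

We first bound the off-line cost. Serving each request $j$ at time $j$ costs $\sum_{j\le T}j^{\epsilon-1}\le LT^\epsilon$. If $T\le T_1$, the server does this and then comes back for the recall, which adds at most $\delta(K+1)T\le1$. If $T>T_1$, it waits at the origin until $t_0$ and then moves right. This adds at most $t_0(\delta+\sum_j j^{\epsilon-2})\le4t_0\le T^\epsilon$. In both cases
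$$Z^*(I_T)\le(L+1)T^\epsilon. \tag{2}$$

Now run a deterministic algorithm on $I_{T_3}$. Let $\tau\ge t_0$ be the minimum of $T_2$ and the completion time of the recall. For $T\ge\tau$, the algorithm behaves in the same way on $I_T$ up to time $\tau$. We claim that
$$Z^{\mathrm{OL}}(I_T)\ge\kappa\tau^\epsilon\quad\text{for all }T\in[\tau,T_3],\qquad\text{where }\kappa=\frac{K}{e(1+1/L)}-1. \tag{3}$$

If the recall is not served by time $T_2$, it alone costs at least $\delta T_2\ge K^3\ge\kappa\tau^\epsilon$. Otherwise the server is at the origin at time $\tau$, so it has never been beyond the point $\tau/K$. Since $\tau/K\ge L$, the cost is at least
$$\tau\sum_{\tau/K<j\le\tau}j^{\epsilon-2}\ \ge\ \tau\int_{(1+1/L)\tau/K}^{\tau}x^{\epsilon-2}\,dx\ \ge\ \tau^\epsilon\left(\frac{K^{1-\epsilon}}{1+1/L}-1\right)=\kappa\tau^\epsilon .$$
This proves (3). Taking $T=\tau$ in (2) and (3) gives the deterministic bound $\kappa/(L+1)$.

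For a randomized algorithm, (3) holds for every outcome of the random choices, with $\tau\le T_2$ depending on the outcome. Hence, for every outcome,
$$\int_{t_0}^{T_3}\frac{Z^{\mathrm{OL}}(I_T)}{T^\epsilon}\,\frac{dT}T\ \ge\ \kappa\int_\tau^{T_3}\Big(\frac\tau T\Big)^{\epsilon}\frac{dT}T\ \ge\ \kappa L\,(1-e^{-\sqrt L}).$$
If the algorithm is $\lambda$-competitive, then by (2) the expectation of the left side is at most $\lambda(L+1)\ln T_3$. This gives the randomized bound.

Finally, all the inputs are subsets of one finite set of requests. Replace each request of weight $w$ by $\lceil Pw\rceil$ copies of unit weight. For $P$ large enough, every cost is multiplied by a factor between $P$ and $(1+1/L)P$, so both bounds persist. □

## 4 Matching upper bounds

We begin with a normalization. No server can reach $r$ before time $d(O,r)$, so we replace $t_r$ by $\max\{t_r,d(O,r)\}$. This can be done on-line and changes no completion time. By (1), we then have
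$$d(O,r)\le t_r,\qquad g(r)\le Kt_r. \tag{4}$$
Requests with $t_r=0$ are served at no cost and are discarded. The server waits for the first remaining release and takes its time as the unit of time and distance. Thus $\min_r t_r=1$, and the total weight is at most $Z^*$.

Let $R(t)$ be the set of requests released by time $t$, and let $W(t)$ be the weight released after time $t$. Fix an optimal solution, with completion times $C_r^*$, and let $U(t)$ be the weight of the requests with $C^*_r>t$. Clearly $W(t)\le U(t)$. Summing a geometric series for each request gives, for all $b>0$ and $q>1$,
$$\sum_{k\in\mathbb Z}bq^k\,U(bq^k)\le\frac q{q-1}Z^*. \tag{5}$$

**Steps and stages.** Define
$$N=\lceil\sqrt L\,\rceil,\qquad s_i=(1+1/N)^i,\qquad c=s_{N^2},\qquad a_n=Kc^{n-3},\qquad \Lambda=K/c^{11}.$$
We have $e^{N-1}\le c\le e^N$. So, for large $K$, the number $c$ exceeds any fixed power of $N$, and $K$ exceeds any fixed power of $c$. Let $h$ be the largest integer with $s_h\le K/c^4$. Then $h=(1+O(1/N))NL=O(N^3)$.

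We call the integers $i\ge1$ *steps*. For $n\ge1$, *stage* $n$ consists of the steps with $(n-1)N^2<i\le nN^2$, that is, with $c^{n-1}<s_i\le c^n$.

**Prices.** After serving $R(s_i)$, the server can return to the origin in time $Ks_i$, while a weight $W(s_i)$ waits. This suggests defining
$$\rho_i=s_i\,\big(W(s_i)-W(cs_i)\big)\qquad(i\ge1),$$
a quantity that is known at time $cs_i$. Let $\rho_0=w(R(1))>0$ and $\beta=1-N^{-6}$. The *price* of step $i$ is the following smoothed version of $\rho_i$:
$$f_i=\rho_i+N^{-7}\sum_{j=0}^{i-1}\beta^{\,i-j}\rho_j\ >0.$$
By (5), $\sum_{i\ge0}\rho_i\le(N+2)Z^*$, and hence
$$\sum_{i\ge1}f_i\le(1+1/N)(N+2)Z^*\le(N+4)Z^*. \tag{6}$$
For $j<i$ the definition gives $f_i\ge N^{-7}\beta^{i-j}\rho_j+\beta^{i-j}(f_j-\rho_j)\ge N^{-7}\beta^{i-j}f_j$. Since $\beta^{2N^6}\ge1/16$, prices cannot fall quickly:
$$f_i\ge N^{-8}f_j\qquad\text{for }1\le j\le i\le j+2N^6. \tag{7}$$

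**Marking rules.** A *marking rule* selects the steps at which a return is planned. It decides whether to mark step $i$ from $f_1,\dots,f_{i+h}$, and possibly from random choices. For a step $i$ of stage $n$ we have $cs_{i+h}\le a_n$, so all the marks of stage $n$ are known at time $a_n$.

A rule is *admissible* if, whenever the steps $u,u+1,\dots,v$ are all unmarked,
$$v-u<N^6\qquad\text{and}\qquad f_v\le\Lambda f_u. \tag{8}$$
We construct admissible rules in Sections 4.2 and 4.3.

**The algorithm.** The algorithm executes the stages in order and groups them into *phases*. The first phase begins with stage 1. A phase that begins with stage $m$ has *budget* $B=f_{mN^2}$, and each of its stages $n$ has *tolerance*
$$\sigma_n=B/c^{n+2}.$$
The algorithm keeps a set $X$ of *postponed* requests, initially empty. In stage $n$, after instruction 1 below, $x$ denotes the position of the server, and $Q$ denotes the set of unserved requests of $R(a_n)\setminus X$. We use the following terms.

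- A *walk* is a sequence of points that starts with $x$ and may consist of $x$ alone. Each point is the origin or the location of a request of $R(a_n)$. The walk *omits* the requests whose locations are not in the sequence.
- An *anchor* for stage $n$ is the location $z$ of a request of $R(c^n)$ such that the requests $r\in R(c^n)$ with $d(z,r)\le a_n$, served or not, have total weight greater than $\sigma_n$.
- A *candidate* is a walk of length at most $2a_n$ that ends at the origin or at an anchor for stage $n$, and omits a weight of at most $2\sigma_n$ from $Q\cap R(c^n)$.
- A walk ending at $z$ *loses* the omitted requests $r\in Q$ with $g(r)\le a_{n+4}$ and $d(z,r)>a_n$. Its *loss* is their total weight.

**Algorithm** STAY OUT

In stage $n=1,2,\dots$ do the following.

1. If the time is less than $a_n$, wait until $a_n$. If the height of the server is at most $3a_n$, go to the origin and empty $X$. In this case the stage is called *fresh*.
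2. (*Advance.*) If no step of the stage is marked, look for a candidate of minimum loss. If one exists and its loss plus $w(X)$ is at most $\sigma_n$, follow it, add the lost requests to $X$, and proceed to the next stage.
3. (*Return.*) In all other cases, let $i$ be the first marked step of the stage. If there is none, let $i=nN^2$ and call the return *forced*. Among the walks of length at most $2a_n$ that end at height at most $Ks_i$, follow one that omits the least weight from $Q\cap R(s_i)$. Then go to the origin. The phase ends, and a new one begins with the next stage.

The point $x$ is always the origin or an anchor for stage $n-1$. Hence $g(x)\le Kc^{n-1}$ by (4), and the walk required in instruction 3 exists.

**Theorem 2.** *With an admissible marking rule, on every input satisfying (1),* STAY OUT *has cost*
$$Z^{\mathrm{OL}}\le K\sum_{i\text{ marked}}f_i+O\Big(\frac{KN^5}{c}\Big)Z^*.$$

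### 4.1 Analysis of the algorithm

Only the last stage of a phase can contain a mark. By (8), a phase therefore has at most $2N^4$ stages. The first lemma records what an advance guarantees to the next stage.

**Lemma 1.** *Suppose that stage $n$ is not fresh. Then stage $n-1$ belongs to the same phase, $x$ is an anchor for stage $n-1$, and $w(X)\le\sigma_{n-1}=c\sigma_n$. Moreover, every $r\in Q$ with $t_r\le a_{n-1}$ and $g(r)\le a_{n+3}$ satisfies $d(x,r)\le a_{n-1}$.*

*Proof.* Since $x\ne O$, the previous stage ended with an advance to an anchor, and $X$ has not changed since. A request $r$ as in the statement also belonged to $Q$ in stage $n-1$. It was omitted there, because it is still unserved. It was not lost, because it is not in $X$. □

Call stage $n$ *calm* if $U(a_{n-4})\le\sigma_n/c$. The next lemma is the core of the proof.

**Lemma 2.** *If a phase ends with a forced return, then one of its stages is not calm.*

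*Proof.* Let $n$ be the last stage of the phase, and suppose that all the stages of the phase are calm. We show that the conditions for an advance hold in stage $n$, which is a contradiction.

Order the requests as the optimal solution serves them. The words *first*, *last*, *precedes* and *follows* refer to this order. The path that visits requests in this order up to $r$, starting from the origin or from any earlier request, has length at most $C^*_r$. In particular, $d(r',r)\le C_r^*$ if $r'$ precedes $r$.

For each stage $j$ of the phase, define
$$V_j=\{r:\ g(r)\le a_{j+4},\ C_r^*>a_j\}.$$
If stage $j$ is not fresh and begins at $x$, define also
$$Y_j=\{r\in R(c^{j-1}):\ d(x,r)\le a_{j-1},\ C^*_r\le a_{j-4}\}.$$
Since $x$ is an anchor for stage $j-1$ and stage $j$ is calm,
$$w(Y_j)>\sigma_{j-1}-U(a_{j-4})>\sigma_j. \tag{9}$$

*Claim 1. In every stage $j$ of the phase there is a candidate of loss at most $w(V_j)$.*

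Let $E=\{r\in R(c^j):C^*_r\le a_j\}$. By calmness, $w(R(c^j)\setminus E)\le U(a_j)\le\sigma_j$. If the stage is not fresh, then $Y_j\subseteq E$.

Suppose first that $w(E)\le\sigma_j$. By (9) the stage is fresh, so $x=O$. Staying at the origin is then a candidate. It loses nothing, since $d(O,r)\le t_r\le a_j$ for all $r\in Q$.

Now suppose that $w(E)>\sigma_j$. Let $z$ be the last request of $E$ such that $z$ and the requests of $E$ following it have total weight greater than $\sigma_j$. These requests are all within distance $a_j$ from $z$, so the location of $z$ is an anchor for stage $j$. The requests of $E$ that strictly follow $z$ weigh at most $\sigma_j$.

We choose a request $y$ at which to join the optimal route. If the stage is fresh, let $y$ be the first request. Otherwise, let $y$ be the first request with $d(x,y)\le a_{j-1}$. In the latter case let $y'$ be the first request of $Y_j$. Then $y$ does not follow $y'$, and by (9) $y'$ does not follow $z$.

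No request of $Q$ precedes $y$. This is clear in a fresh stage. In the other case, a request $r$ that precedes $y$ also precedes $y'$. Therefore $t_r\le C^*_{y'}\le a_{j-1}$ and
$$g(r)\le d(r,y')+g(y')\le a_{j-4}+Kc^{j-1}\le a_{j+3}.$$
By the choice of $y$ we have $d(x,r)>a_{j-1}$, so Lemma 1 shows that $r\notin Q$.

Consider the walk that goes from $x$ to $y$ and then follows the optimal order up to $z$. Its requests are released by time $C_z^*\le a_j$, and its length is at most $a_{j-1}+a_j\le2a_j$. Every request of $Q$ that it omits follows $z$. Hence it omits a weight of at most $2\sigma_j$ from $Q\cap R(c^j)$, and it is a candidate. If it loses $r$, then $g(r)\le a_{j+4}$ and $C_r^*\ge d(z,r)>a_j$, so $r\in V_j$. This proves Claim 1.

Let $\ell\le n$ be the last fresh stage of the phase. It exists because the first stage of a phase is fresh.

*Claim 2. If $\ell\le j\le n$ and $r\in V_j$, then $C_r^*>a_{n-4}$.*

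Suppose that $C_r^*\le a_{n-4}$, and let $p$ be the integer with $a_{p-4}<C^*_r\le a_{p-3}$. Then $p<n$. Since $C_r^*>a_j$, we also have $p\ge j+4$. So $p$ is a stage of the phase that is not fresh.

By (9) there is a request $r'\in Y_p$. It precedes $r$, because $C^*_{r'}\le a_{p-4}<C_r^*$. The point $x$ at which stage $p$ begins therefore satisfies
$$g(x)\le d(x,r')+d(r',r)+g(r)\le a_{p-1}+a_{p-3}+a_{j+4}\le3a_p.$$
This makes stage $p$ fresh, a contradiction. Claim 2 follows.

The set $X$ was emptied in stage $\ell$. By the two claims and the calmness of stage $n$, the weight of $X$ plus the minimum loss of a candidate in stage $n$ is at most
$$\sum_{j=\ell}^n w(V_j)\le2N^4\,U(a_{n-4})\le\frac{2N^4}c\,\sigma_n\le\sigma_n. \tag{10}$$
As stage $n$ has no mark, the algorithm advances. □

*Proof of Theorem 2.* Let $b_n=c^n$ if stage $n$ is an advance, and let $b_n=s_i$ if it is a return with step $i$. We first show that, when the walk of stage $n$ ends, the unserved weight is at most
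$$W(b_n)+\eta_n,\qquad\text{where }\eta_n=c\sigma_n+U(a_n). \tag{11}$$

After an advance, the unserved part of $R(c^n)$ weighs at most $2\sigma_n+w(X)\le3\sigma_n$, so (11) holds.

For a return, consider the walk that visits, in the optimal order, the requests of $Q\cap R(b_n)$ with $C^*_r\le a_n$. In a fresh stage it has length at most $a_n$. Otherwise its first request $r$, if there is one, has $t_r\le c^n\le a_{n-1}$ and $g(r)\le Kc^n=a_{n+3}$. By Lemma 1, the length is then at most $a_{n-1}+a_n$. In both cases the walk ends at height at most $Kb_n$. So the walk chosen in instruction 3 omits a weight of at most $U(a_n)$ from $Q\cap R(b_n)$. Since $w(X)\le c\sigma_n$, (11) holds again.

Instruction 1 and the walk of stage $n$ together take time at most $6a_n$. The final trip to the origin in instruction 3 takes time at most $Kb_n$. We integrate the unserved weight, using $b_n\ge c^{n-1}$ and $6a_{n+1}+Kb_n\le2Kc^n$, and obtain
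$$Z^{\mathrm{OL}}\le6a_1Z^*+6\sum_na_{n+1}W(c^{n-1})+2K\sum_nc^n\eta_n+K\sum_{\text{returns }n}b_nW(b_n). \tag{12}$$

Since $a_{n+1}=(K/c)\,c^{n-1}$, the first two terms are $O(K/c)Z^*$ by (5).

For the third term, (5) gives
$$K\sum_nc^nU(a_n)=c^3\sum_na_nU(a_n)\le2c^3Z^*\le (K/c)Z^*.$$
Also, $Kc^n\cdot c\sigma_n=KB/c$, where $B$ is the budget of the phase. Each phase has at most $2N^4$ stages, and the budgets are prices of distinct steps. By (6), the third term is $O(KN^5/c)Z^*$.

In the last term, a return with step $i$ contributes
$$Ks_iW(s_i)\le Kf_i+Ks_iW(cs_i).$$
Different returns use different steps, and $K\sum_is_iW(cs_i)\le K(N+1)Z^*/c$ by (5). It remains to bound the sum of $Kf_i$ over the forced returns.

Consider a phase with first stage $m$ and budget $B$ that ends with a forced return in stage $n$. The steps from $mN^2$ to $nN^2$ are unmarked, so $f_{nN^2}\le\Lambda B$ by (8). By Lemma 2, some stage $j$ of the phase is not calm, which gives
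$$a_{j-4}U(a_{j-4})>Kc^{j-7}\cdot\frac B{c^{j+3}}=\frac{KB}{c^{10}}.$$
Consequently
$$Kf_{nN^2}\le\Lambda c^{10}\,a_{j-4}U(a_{j-4})=\frac Kc\,a_{j-4}U(a_{j-4}).$$
Different phases give different stages $j$. By (5), these terms sum to at most $2(K/c)Z^*$.

In particular the cost is finite, so every request is eventually served. □

### 4.2 Deterministic algorithms

The deterministic rule saves a fraction of each price that it learns, and marks a step as soon as the savings cover its price. Fix a rational number $\gamma\in[e^{1/N-1},e^{2/N-1}]$.

**Rule** SAVE

Let $i'$ be the last marked step before $i$, or 0 if there is none, and let $A_i=\sum_{j=i'+1}^if_{j+h}$. Mark step $i$ if $f_i\le\gamma A_i/h$.

**Theorem 3.** *On inputs satisfying (1), and hence in every space of maximum asymmetry at most $K$,* STAY OUT *with rule* SAVE *is $(1+O(1/\sqrt L))\,K/(eL)$-competitive.*

*Proof.* The sums $A_i$ of different marked steps involve disjoint sets of steps. By (6),
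$$\sum_{i\text{ marked}}f_i\le\frac\gamma h(N+4)Z^*=\frac{1+O(1/N)}{eL}\,Z^*.$$
By Theorem 2, it suffices to prove that the rule is admissible. We adapt the standard iteration for delay inequalities [9].

Let the steps $u,\dots,v$ be unmarked. To bound $v-u$, we may assume that $u=1$ or that $u-1$ is marked. Put $\Delta_i=\ln(A_i/A_{i-1})>0$ for $u<i\le v$. For $u<i\le v-h$, step $i+h$ is unmarked, so
$$A_i-A_{i-1}=f_{i+h}>\gamma A_{i+h}/h.$$
This has two consequences:
$$\Delta_{i+1}+\dots+\Delta_{i+h}=\ln\frac{A_{i+h}}{A_i}<\ln\frac h\gamma\le\ln(eh), \tag{13}$$
$$\Delta_i\ge1-\frac{A_{i-1}}{A_i}>\frac\gamma h\exp(\Delta_{i+1}+\dots+\Delta_{i+h}). \tag{14}$$

We claim that $\Delta_i\ge k/(Nh)$ whenever $k\ge0$ is an integer and $u<i\le v-kh$. This is clear for $k=0$. If it holds for $k$ and $u<i\le v-(k+1)h$, then (14) and the inequality $e^{t-1}\ge t$ give
$$\Delta_i\ge\frac\gamma h\,e^{k/N}\ge\frac1h\,e^{(k+1)/N-1}\ge\frac{k+1}{Nh}.$$

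Now take $k=\lceil N\ln(eh)\rceil$. If $v-u>(k+1)h$, the claim contradicts (13) at $i=u+1$. Hence
$$v-u\le(k+1)h=O(N^4\ln N)<N^6.$$

For the second condition of (8), note that every unmarked step $i$ satisfies $f_{i+h}\le A_i<ehf_i$. Let $q\le k+1$ be the least nonnegative integer with $u+qh\ge v$. By (7),
$$f_v\le N^8f_{u+qh}\le N^8(eh)^{k+1}f_u\le e^{O(N\ln^2N)}f_u\le\Lambda f_u,$$
where the last inequality holds because $\ln\Lambda=N^2-O(N)$. □

### 4.3 Randomized algorithms

Condition (8) allows the price to grow by a factor of almost $K$ between two marks. A random offset, as in [5,12,2], turns this freedom into a second logarithmic factor. We apply the offset to a clock that runs fast when the current price is low compared with the price $h$ steps ahead. Fix an integer $\Gamma$ with
$$eh\ln(\Lambda/c)-2\le\Gamma\le eh\ln(\Lambda/c).$$
Then $\Gamma=(1+O(1/N))\,eNL^2=O(N^5)$.

**Rule** CLOCK

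Choose $\xi$ uniformly in $[0,\Gamma)$. Let $\mu_i=f_{i+h}/f_i$, $S_0=0$ and $S_i=\mu_1+\dots+\mu_i$. Mark step $i$ if the interval $(S_{i-1},S_i]$ contains a point of $\xi+\Gamma\mathbb Z$.

**Theorem 4.** *On inputs satisfying (1), and hence in every space of maximum asymmetry at most $K$,* STAY OUT *with rule* CLOCK *is $(1+O(1/\sqrt L))\,K/(eL^2)$-competitive against an oblivious adversary.*

*Proof.* The prices depend only on the input, so step $i$ is marked with probability at most $\mu_i/\Gamma$. By (6),
$$\mathbb E\sum_{i\text{ marked}}f_i\le\frac1\Gamma\sum_if_{i+h}\le\frac{1+O(1/N)}{eL^2}\,Z^*.$$
By Theorem 2, it suffices to prove admissibility for every $\xi$.

If the steps $u,\dots,v$ are unmarked, then $\sum_{i=u}^v\mu_i<\Gamma$. We also have the telescoping identity
$$\prod_{i=u}^v\mu_i=\prod_{k=0}^{h-1}\frac{f_{v+1+k}}{f_{u+k}}. \tag{15}$$

For the first condition of (8), it is enough to exclude $v-u=N^6$. In that case each factor on the right of (15) is at least $N^{-8}$, by (7). The inequality $t\ge1+\ln t$ then gives $\Gamma>N^6-8h\ln N$, which is false.

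For the second condition, (7) gives, for $0\le k<h$,
$$f_{v+1+k}\ge N^{-8}f_v\qquad\text{and}\qquad f_{u+k}\le N^8f_{u+h}=N^8\mu_uf_u\le N^8\Gamma f_u.$$
Using (15) and the inequality $t\ge e\ln t$, we obtain
$$eh\ln\frac\Lambda c\ \ge\ \Gamma\ >\ e\sum_{i=u}^v\ln\mu_i\ \ge\ eh\ln\frac{f_v}{N^{16}\Gamma f_u}.$$
Thus $f_v\le(N^{16}\Gamma/c)\,\Lambda f_u\le\Lambda f_u$. □

Together with Theorem 1, the last two theorems give our main result.

**Corollary 1.** *As $K\to\infty$, the best competitive ratio for* OL-ATRP *over spaces of maximum asymmetry at most $K$ is $(1+o(1))\,K/(e\ln K)$ for deterministic algorithms. For randomized algorithms against an oblivious adversary, it is $(1+o(1))\,K/(e\ln^2K)$.*

## 5 Polynomial time algorithms

STAY OUT solves a hard routing problem in each stage. However, constant-factor losses in these problems affect only the error term of Theorem 2, so approximate solutions preserve the leading constant.

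We use a result of Friggstad and Swamy. In the form below, it is [8, Theorem 1.3] with parameter $2/3$, combined with the splitting-off argument in the proof of [8, Lemma 2.3].

**Lemma 3 ([8]).** *There is an absolute constant $\alpha$ with the following property. Let $x$ and $z$ be distinct vertices of a complete digraph whose nonnegative lengths satisfy the triangle inequality, and let $D$ be a set of other vertices. Suppose that some unit $x$–$z$ flow of cost at most $b$ sends at least $2/3$ into every vertex set that meets $D$ and avoids $x$ and $z$. Then an $x$–$z$ path through $D$ of length at most $\alpha b$ can be found in polynomial time.*

**Theorem 5.** *Suppose that the release times, the weights, and the distances among the requests and the origin are given as rational numbers. Then the ratio of Theorem 3 can be attained in time polynomial in their encoding length and in $\log K$. The ratio of Theorem 4 can be attained in expected polynomial time.*

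*Proof.* In instruction 2, try each permitted endpoint $z$. Form the complete digraph on $Q$ and two additional vertices representing $x$ and $z$. Consider the linear program whose variables are a unit $x$–$z$ flow and numbers $y_r\in[0,1]$ for $r\in Q$, with the following constraints:

- the flow has cost at most $2a_n$;
- the flow entering $H$ is at least $y_r$ whenever $r\in H\subseteq Q$;
- $\sum_{r\in Q\cap R(c^n)}w_r(1-y_r)\le2\sigma_n$.

The objective is to minimize the sum of $w_r(1-y_r)$ over the requests $r\in Q$ with $g(r)\le a_{n+4}$ and $d(z,r)>a_n$. The program can be solved in polynomial time, using minimum cuts for separation. After shortcutting, every candidate ending at $z$ gives a feasible solution whose value is its loss.

If all the programs are infeasible, proceed to instruction 3. Otherwise take the one of least value and apply Lemma 3 to $D=\{r:y_r\ge2/3\}$. Every omitted request has $1<3(1-y_r)$. So the resulting walk has length at most $2\alpha a_n$, omits a weight of at most $6\sigma_n$ from $Q\cap R(c^n)$, and has at most three times the loss of any candidate. We use it in instruction 2 in place of the best candidate.

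Instruction 3 is handled in the same way. We replace $Q$ by $Q\cap R(s_i)$, drop the third constraint, and minimize $\sum_rw_r(1-y_r)$.

We now check the analysis. Lemma 1 and the two claims of Lemma 2 are unchanged, since the permitted endpoints, the definition of lost requests and the test on $w(X)$ are the same. The left side of (10) gains a factor 3, which is harmless because $6N^4\le c$. The bound (11) holds with $\eta_n=c\sigma_n+3U(a_n)$. Instruction 1 and the walk now take time at most $(4+2\alpha)a_n$. Thus only the first three terms of (12) change, each by a constant factor, and Theorem 2 remains valid.

The cost is at most $KZ^*$, so all requests are served by time $KZ^*/\min_rw_r$. Hence polynomially many stages suffice, and all the prices used are rationals of polynomial length. Rule CLOCK only compares $\xi$ with such rationals. This takes expected polynomial time if the bits of $\xi/\Gamma$ are drawn on demand. □

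## 6 Conclusions

We have determined, asymptotically, the effect of asymmetry on the on-line traveling repairman problem. As for the salesman [1], waiting is the main resource of the on-line server. By running late by a factor of almost $K$, it learns the prices of future returns, and by stopping at anchors it can put off a return until the price is favorable.

Our analysis needs $K$ to be very large, and it does not improve the known bounds for small $K$. Lemma 2 also relies on the optimal solution being a single route, whereas the bounds of [2] cover several servers and dial-a-ride requests. It remains open whether the ratios of Corollary 1 can be attained in those settings.

## References

1. G. Ausiello, V. Bonifaci, and L. Laura. The on-line asymmetric traveling salesman problem. *Journal of Discrete Algorithms*, 6(2):290–298, 2008.
2. M. Bienkowski, A. Kraska, and H.-H. Liu. Traveling repairperson, unrelated machines, and other stories about average completion times. In *Proc. 48th Int. Colloquium on Automata, Languages, and Programming*, 2021. arXiv:2102.06904.
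3. J. Blauth and R. Mousavi. A constant-factor approximation for directed latency. arXiv:2512.15473, 2025.
4. A. Borodin and R. El-Yaniv. *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.
5. S. Chakrabarti, C. A. Phillips, A. S. Schulz, D. B. Shmoys, C. Stein, and J. Wein. Improved scheduling algorithms for minsum criteria. In *Proc. 23rd Int. Colloquium on Automata, Languages, and Programming*, pages 646–657, 1996.
6. E. Feuerstein and L. Stougie. On-line single-server dial-a-ride problems. *Theoretical Computer Science*, 268(1):91–105, 2001.
7. Z. Friggstad, M. R. Salavatipour, and Z. Svitkina. Asymmetric traveling salesman path and directed latency problems. *SIAM Journal on Computing*, 42(4):1596–1619, 2013.
8. Z. Friggstad and C. Swamy. A constant-factor approximation for directed latency in quasi-polynomial time. In *Proc. 28th European Symp. on Algorithms*, 2020. Statements are numbered as in arXiv:1912.06198.
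9. I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations with Applications*. Clarendon Press, Oxford, 1991.
10. L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein. Scheduling to minimize average completion time: Off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22(3):513–544, 1997.
11. D. Hwang and P. Jaillet. Online scheduling with multi-state machines. *Networks*, 71(3):209–251, 2018.
12. S. O. Krumke, W. E. de Paepe, D. Poensgen, and L. Stougie. News from the online traveling repairman. *Theoretical Computer Science*, 295:279–294, 2003.
13. B. Maharjan and G. Sharma. Beyond 4: Improved competitive traveling repairperson. arXiv:2611.21943, 2026.
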